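# Tight Limits on Replacing Low-Pass Message Passing by Graph Convolution

Claude

*Autonomous unpublished manuscript*

***Abstract*—Low-pass message passing defends a Graph Convolutional Network (GCN) by computing a weight on every edge. Can a wider or deeper network obtain the same guarantee without edge weights? If not, how much does it lose? We answer these questions for continuous networks with mean aggregation, $k$-dimensional features in the $\ell_1$ norm, and graphs of unbounded degree. The task is to reproduce, under attack, the confident predictions of one fixed GCN. (a) Among convolutional networks of any depth with $m$ message channels that work at every attack budget, the best loses a factor $\Theta(\sqrt{k/\log m})$ in certified margin, for $Ck^3\le m\le 2^k$. (b) At a single budget $\Delta\le 1/k$, a sufficiently large constant factor takes $\min\{2^k,1/\Delta\}^{\Theta(1)}$ channels. (c) With subexponentially many channels, a constant factor at every budget requires $\Omega(k)$ comparisons per edge, and hence $\Omega(k)$ heads in a graph attention network (GAT). Low-pass message passing uses $k+2$ comparisons.**

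***Keywords*—Graph Convolutional Networks, Node Classification, Robustness, Lower Bounds**

## I. INTRODUCTION

A GCN classifies a node by averaging the representations in its neighborhood [2], and a few inserted edges can change its answer [3]. Wang et al. [1] counter this with low-pass message passing, which clips the difference between two adjacent representations to $\ell_1$ length $R$. Their layer has two properties. It equals the usual average when all neighbors lie within distance $R$. It also moves by only $O(R\Delta)$ when a fraction $\Delta$ of each node's edges is changed.

The price is a nonlinear computation on every edge. In a plain GCN, each node broadcasts one vector, and aggregation is a product with a fixed sparse matrix. It would be a substantial improvement to obtain both properties in this simpler form. One might hope to do so, since the maps applied at the nodes can be arbitrary and the network can be wide and deep.

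In this paper, we determine how far that improvement can go. We fix one GCN classifier and ask for the smallest $K$ such that a network can reproduce, under attack, every clean prediction with margin $KR\Delta$. Low-pass message passing achieves $K=3$.

There are two challenges in proving a lower bound. First, a deep network can use early layers to decide what to measure in later ones. Second, we assume no bound on weights or Lipschitz constants. We remove the adaptivity with a fixed-point argument, and use duality to extract a bounded matrix from any robust network. This matrix tracks Hamming distance on close pairs but not on typical pairs. We then show that such a matrix cannot be simple.

Our contributions are as follows:

- **Lower bound:** A continuous mean-aggregation network of any depth, with $m$ channels and $q$ comparisons per edge, that achieves the factor $K$ at budget $\Delta$ satisfies (Theorem 1)
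$$\log m+q\log K=\Omega\big(\min\{k/K^2,\ \log(1/\Delta)/K\}\big).$$
- **Matching constructions:** One-layer convolutional networks attain this bound when all budgets are required and $Ck^3\le m\le 2^k$. They also attain it when $K$ is a large constant and $\Delta\le1/k$ (Theorems 2 and 3).
- **Optimality of the low-pass layer:** Among networks with $2^{o(k)}$ channels that achieve a constant $K$ at every budget, its number of comparisons is optimal up to a constant factor (Corollary 1).

## II. RELATED WORK

Clipping around a node's own state also appears in Byzantine-robust learning [6], [7]. Other robust aggregators for graphs include the soft medoid [8]. These works, like [1], analyze particular rules and do not bound the resources that a robust rule needs.

Several papers separate message passing architectures. Grohe and Rosenbluth [9] show that messages depending on both endpoints are more expressive than source-only messages in a uniform setting, but not in a non-uniform one. Rohatgi et al. [11] separate node and edge embeddings under memory constraints. Laha et al. [12] show that an attention model beats a class of Lipschitz GCNs on contaminated random geometric graphs. The closest width separation is due to Zweig and Bruna [10]. They construct a pairwise set function that requires exponentially wide DeepSets, assuming analytic activations. Our bound needs only continuity, allows many rounds of aggregation and nonlinear edge computations, and has matching constructions. Unlike theirs, it lets the neighborhood size grow without bound.

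The exponent $k/K^2$ has a counterpart in communication complexity. Klenin and Kozachinskiy [13] show that distinguishing Hamming distance at most $r$ from at least $U$, with no error on close pairs, costs about $r^2/U$ bits up to logarithms. Their bound concerns randomized protocols, whereas we must handle real factorizations with arbitrary cancellations.

Several of our tools are borrowed. The duality step follows optimal recovery [16]. Averaging a low-rank matrix into a univariate polynomial is Razborov's idea [14]. Summing powers of rectangle areas to handle comparisons is due to Chattopadhyay, Lovett and Vinyals [15]. Our constructions use colored nets as in Assouad [18], and random projection of a factorization as in Lee and Shraibman [17].

## III. PROBLEM DEFINITION

### A. Preliminaries

Graphs are finite and undirected. The neighborhood $\mathcal N_i$ contains $i$, and $d_i=|\mathcal N_i|$. Node $i$ has a feature $x_i\in\mathbb R^k$, where $k\ge2$. We write $\|\cdot\|$ for the $\ell_1$ norm and rescale the features so that $R=1$. Logarithms are natural. Implied constants are universal unless we say otherwise. For a measure $\mu$, we write $\mu(f)$ for the integral of $f$.

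### B. Networks, Channels and Gates

A *network* sets $h_i^{(0)}=x_i$, computes
$$h_i^{(l+1)}=g_l\Big(h_i^{(l)},\ \frac1{d_i}\sum_{j\in\mathcal N_i}F_l\big(h_i^{(l)},h_j^{(l)}\big)\Big),\qquad 0\le l<L,\tag{1}$$
and outputs the logit $h_i^{(L)}\in\mathbb R$. The depth and the dimensions of the states are arbitrary. Each $F_l$ is continuous. Each $g_l$ is continuous on the pairs $(h,z)$ with $z$ in the convex hull of the values of $F_l(h,\cdot)$.

We charge only for interaction between the two ends of an edge. A *gate* is an expression $\alpha(h)+\beta(h')$, where $\alpha$ and $\beta$ are arbitrary real functions.

**Definition 1.** A message function $F(h,h')$ has *$q$ gates and $m$ channels* if it is evaluated by a decision tree of depth at most $q$ of the following kind. Each internal node makes one comparison: it branches on the sign ($-$, $0$ or $+$) of a gate. Each leaf returns
$$A(h)f(h')/D(h,h').$$
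Here $f(h')\in\mathbb R^m$, $A(h)$ is a matrix, and $D$ is the product of some subset of the gates found nonzero on the way to that leaf. Different leaves may use different $A$, $f$ and $D$. The gates and channels of a network are summed over its layers. A network is *convolutional* if $q=0$.

The definition covers the following examples.

- Row-normalized GCNs are convolutional, even with skip connections, arbitrary continuous node-wise maps, or linear attention.
- A GAT [4] uses one gate per head. Once the sign of $\alpha+\beta$ is known, $\exp(\mathrm{LeakyReLU}(\alpha+\beta))$ factors, and $g_l$ performs the softmax division. A head with $w$ output coordinates uses $w+1$ channels. Likewise, GATv2 [5] uses one gate per hidden attention unit.
- The low-pass message of [1] is
$$F_{\rm LP}(x,y)=\frac{y-x}{\max(1,\|y-x\|)}.$$
After the $k$ gates $y_a-x_a$, both $\|y-x\|$ and $\|y-x\|-1$ are gates. So $F_{\rm LP}$ has $k+2$ gates and $k+1$ channels.

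Softmax attention with dot-product scores is not covered.

### C. Adversarial Attack and Our Target

As in [1], an attack with budget $\Delta\in(0,1)$ adds or deletes at most $\Delta d_i$ edges at each node $i$. A check mark denotes a quantity after the attack. Call a graph *smooth* if $\|x_i-x_j\|\le1$ on every edge. On a smooth graph, low-pass aggregation is the plain mean. Our reference classifier is the sign of
$$s_i=s\Big(\frac1{d_i}\sum_{j\in\mathcal N_i}x_j\Big),\qquad s(h)=\sum_{a<k}|h_a|-h_k.$$
This is one ReLU GCN layer followed by a linear readout. The function $s$ is 1-Lipschitz.

**Definition 2.** Let $K\ge2$. A network is *$K$-robust at budget $\Delta$* if, for every smooth graph, every attack with budget $\Delta$, and every node $i$ whose clean score satisfies $|s_i|\ge K\Delta$,
$$\operatorname{sign}(s_i)\,\check h_i^{(L)}\ge\Delta.$$

The lower bound uses only that the right-hand side is positive and independent of the graph. Our constructions also satisfy a deviation bound on all graphs, of the kind proved in [1].

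**Lemma 1.** *Suppose that $\|F\|\le B$ everywhere, and that $\|F(x,y)-(y-x)\|\le\varepsilon$ whenever $\|y-x\|\le1$. Let $h_i=x_i+d_i^{-1}\sum_{j\in\mathcal N_i}F(x_i,x_j)$. Then $\|h_i-\check h_i\|\le2B\Delta$ on every graph, and the network with output $s(h_i)$ is $(2B+1+\varepsilon/\Delta)$-robust at budget $\Delta$.*

*Proof:* The uniform distributions on $\mathcal N_i$ and $\check{\mathcal N}_i$ have total variation distance
$$1-|\mathcal N_i\cap\check{\mathcal N}_i|/\max(d_i,\check d_i)\le\Delta.$$
This gives the first claim. On a smooth graph, $h_i$ is within $\varepsilon$ of the neighborhood mean. Hence $|s(\check h_i)-s_i|\le2B\Delta+\varepsilon$. ■

In particular, low-pass message passing is 3-robust at every budget.

## IV. THE COST OF ROBUST MESSAGE PASSING

In this section, we first turn a robust network into a matrix. We then describe the structure that its gates and channels impose on the matrix. Finally, we derive the lower bound.

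Fix a network with $q$ gates and $m$ channels that is $K$-robust at budget $\Delta$. Put $n=k-1$, and assume for now that $n\ge8K$. Let $r=\lfloor n/(8K)\rfloor$, so that
$$8K\le n/r\le16K.\tag{2}$$
A node of *type* $u\in\Omega=\{\pm1\}^n$ has the feature
$$\Big(\frac{u}{2r},\ \frac n{2r}-\frac14\Big)\in\mathbb R^k.$$
Let $t(u,v)$ be the distance between the features of types $u$ and $v$. It equals their Hamming distance divided by $r$.

### A. From a Robust Network to a Bounded Matrix

**Lemma 2.** *There is a matrix on $\Omega\times\Omega$ of the form*
$$M(u,v)=c(u)+\sum_{l<L}\big\langle a_l(u),\,F_l(w_l(u),y_l(v))\big\rangle\tag{3}$$
*such that $|M|\le3K$ everywhere, and $|M-t|\le12K\Delta$ wherever $t\le1$.*

*Proof:* We construct row $u$. Write $t_u=t(u,\cdot)$ and $B_u=\{v:t_u(v)\le1\}$.

**Step 1: the graphs.** Let $\mu$ be a distribution on $B_u$, and let $\xi$ be a distribution on $\Omega$. For large $N$, take one clique of $2N$ nodes of type $v$ for each $v\in\Omega$. Add a target node $i$ of type $u$. Join it to $N-1$ clique nodes with types in $B_u$, chosen so that the type distribution of $\mathcal N_i$ tends to $\frac12\delta_u+\frac12\mu$ as $N\to\infty$. Here $\delta_u$ is the point mass at $u$. This graph is smooth.

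Under the limiting distribution, the mean of $u_av_a$ is $1-\mu\{v_a\ne u_a\}\ge0$. Therefore
$$s_i\to\tfrac14-\tfrac12\mu(t_u).\tag{4}$$

The attack joins $i$ to $\lfloor\Delta N\rfloor$ further clique nodes, whose type distribution tends to $\xi$. Every clique node gains at most one edge, so the budget is respected for large $N$. The type distribution of $\check{\mathcal N}_i$ tends to
$$\pi(\mu,\xi)=\frac{\frac12\delta_u+\frac12\mu+\Delta\xi}{1+\Delta}.$$

Every clique node has at most one neighbor outside its clique. By continuity and induction on $l$, the states in clique $v$ converge uniformly to $y_l(v)$, and the state of $i$ converges to $w_l(\pi)$. These limits start from the input features and satisfy
$$y_{l+1}(v)=g_l\big(y_l(v),F_l(y_l(v),y_l(v))\big),$$
$$w_{l+1}(\pi)=g_l\Big(w_l(\pi),\sum_v\pi(v)F_l\big(w_l(\pi),y_l(v)\big)\Big).\tag{5}$$
Note that $y_l(v)$ does not depend on $u$, $\mu$ or $\xi$.

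Let $V(\pi)\subseteq\mathbb R^\Omega$ be the span of the coordinates of the maps $v\mapsto F_l(w_l(\pi),y_l(v))$, over all $l<L$. Induction in (5) shows that
$$\pi-\pi'\perp V(\pi)\quad\Longrightarrow\quad w_L(\pi)=w_L(\pi').\tag{6}$$

**Step 2: removing adaptivity.** Let $\mathcal Z$ be the compact convex set of quadruples $(\mu,\xi,\mu',\xi')$, each consisting of two pairs as in Step 1. Call a quadruple *opposed* if
$$\mu(t_u)\ge\tfrac12+3K\Delta\quad\text{and}\quad\mu'(t_u)\le\tfrac12-3K\Delta.$$
By (4) and robustness, an opposed quadruple satisfies
$$w_L(\pi(\mu,\xi))\le-\Delta\quad\text{and}\quad w_L(\pi(\mu',\xi'))\ge\Delta.$$

For $\zeta=(\mu_0,\xi_0,\mu_0',\xi_0')\in\mathcal Z$, let $\Gamma(\zeta)$ be the set of opposed quadruples with
$$\pi(\mu,\xi)-\pi(\mu',\xi')\perp V(\pi(\mu_0,\xi_0)).$$
The sets $\Gamma(\zeta)$ are convex. The map $\Gamma$ has a closed graph, because the functions spanning $V(\pi)$ depend continuously on $\pi$. If all these sets were nonempty, Kakutani's theorem [21] would give some $\zeta\in\Gamma(\zeta)$, contradicting (6). So some $\Gamma(\zeta)$ is empty. For this $\zeta$, set $V=V(\pi(\mu_0,\xi_0))$ and $w_l(u)=w_l(\pi(\mu_0,\xi_0))$.

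**Step 3: duality.** Consider any quadruple in $\mathcal Z$ with
$$\mu-\mu'+4\Delta(\xi-\xi')\perp V.\tag{7}$$
On $B_u$, the function $t_u$ takes values in $[0,1]$, including both endpoints. So there is a distribution $\nu$ on $B_u$ with $\nu(t_u)=1-\frac12(\mu+\mu')(t_u)$.

Replace $\mu$ and $\mu'$ by $(\mu+\nu)/2$ and $(\mu'+\nu)/2$. By (7), the difference of the two attacked distributions is now orthogonal to $V$. The two new means of $t_u$ are $\frac12\pm\frac14(\mu-\mu')(t_u)$. The new quadruple cannot be opposed, so $(\mu-\mu')(t_u)<12K\Delta$.

Thus the linear program that maximizes $(\mu-\mu')(t_u)$ over $\mathcal Z$ subject to (7) has value at most $12K\Delta$. It is feasible, so duality gives $\phi\in V$ with
$$\max_{\mathcal Z}\big[(\mu-\mu')(t_u-\phi)-4\Delta(\xi-\xi')(\phi)\big]\le12K\Delta.$$
Writing osc for maximum minus minimum, this says
$$\operatorname{osc}_{B_u}(t_u-\phi)+4\Delta\operatorname{osc}_\Omega\phi\le12K\Delta.$$
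Since $t_u(u)=0$, the row $M(u,v)=\phi(v)-\phi(u)$ has the required properties. ■

### B. The Effect of Gates

If $q=0$, then $M$ has rank at most $m+1$. In general, we cut $M$ into rectangles on which it is almost as simple. For a rectangle $P=P_1\times P_2\subseteq\Omega^2$, let $|P|$ be its measure under the uniform distribution. Set
$$\delta=\frac1{32K},\qquad\gamma=\frac1{2-\delta}.$$

**Lemma 3.** *Given a gate $\alpha(u)+\beta(v)$, every rectangle $P$ can be partitioned into rectangles $P'$ on which the gate has constant sign, with $\sum|P'|^\gamma\le(28/\delta)|P|^\gamma$.*

*Proof:* Give row $u$ the value $\alpha(u)$ and the weight $1/\#P_1$. Give column $v$ the value $-\beta(v)$ and the weight $1/\#P_2$. A subrectangle whose rows and columns have total weight $p$ has measure at most $p^2|P|/4$.

Divide the rows and the columns according to whether their values are below, equal to, or above a weighted median of all the values. The sign is constant on seven of the nine resulting cells. The two exceptions, below–below and above–above, each carry at most half of the weight. Recurse on these two, keeping the weights. The recursion ends because all weights are positive.

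Level $j\ge0$ produces at most $7\cdot2^j$ finished cells, each of measure at most $4^{-j}|P|$. Since $2\gamma-1\ge\delta/2$,
$$7\sum_{j\ge0}2^{j(1-2\gamma)}\le\frac7{1-2^{-\delta/2}}\le\frac{28}\delta.\qquad■$$

For a matrix $S$, let $\|S\|_*$ be the least value of $\sum_j|c_j|$ over all representations $S(u,v)=\sum_jc_ja_j(u)b_j(v)$ with $|a_j|,|b_j|\le1$. This norm dominates $\max|S|$ and is submultiplicative under entrywise products. Moreover,
$$\|S\|_*\le\operatorname{rank}(S)\max|S|.\tag{8}$$
To see this, choose rows of $S$ that form a basis of its row space with maximum volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$.

**Lemma 4.** *There is a partition of $\Omega^2$ into rectangles $P$ such that $\sum|P|^\gamma\le(28/\delta)^{3q}$, and $\|M|_P\|_*\le3K(m+1)8^q$ for every $P$.*

*Proof:* We first show that three applications of Lemma 3 suffice to process one gate. On each resulting piece, the gate will have constant sign, and will be either zero or of the form
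$$a(u)b(v)\big(1+E(u,v)\big),\qquad a,b\text{ nowhere zero},\quad\|E\|_*\le3/5.\tag{9}$$

Split once by the sign of $\alpha+\beta$. Consider a positive piece; negative pieces are symmetric. On it, $\min\alpha+\min\beta>0$. After moving a constant from one function to the other, we may assume that $\alpha,\beta>0$. Now split by the signs of $\alpha-2\beta$ and $2\alpha-\beta$.

*Case 1:* $\alpha\ge2\beta$ throughout the piece. Write $\alpha+\beta=\alpha(1+\beta/\alpha)$. The matrix $\beta/\alpha$ has rank one and entries at most $1/2$, so (9) holds. The case $\beta\ge2\alpha$ is symmetric.

*Case 2:* $1/2<\alpha/\beta<2$ throughout the piece. Then each of $\alpha$ and $\beta$ varies by a factor of at most 4. If $\alpha_0$ and $\beta_0$ are the midpoints of their ranges, then $|\alpha-\alpha_0|\le\frac35\alpha_0$ and $|\beta-\beta_0|\le\frac35\beta_0$. Factoring out $\alpha_0+\beta_0$ gives (9).

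Now run the decision trees in (3) one after another, processing each gate in this way. There are at most $3q$ rounds of splitting, which gives the bound on $\sum|P|^\gamma$.

On a final rectangle, each tree has reached a single leaf. Let $\Pi$ be the entrywise product of the factors $1+E$ of all gates that occur in denominators. There are at most $q$ such factors. Each has rank at most 2, because it is a gate with rescaled rows and columns.

Clearing denominators in (3) shows that the entrywise product $M\Pi$ has rank at most $(m+1)2^q$. Its entries are at most $3K(8/5)^q$ in absolute value. The geometric series gives $\|1/(1+E)\|_*\le5/2$ for the entrywise inverse. By (8),
$$\|M|_P\|_*\le(m+1)2^q\cdot3K(8/5)^q\cdot(5/2)^q=3K(m+1)8^q.\qquad■$$

### C. The Lower Bound

We use two classical facts.

*Hypercontractivity* [19, Ch. 9]. If $a:\Omega\to\mathbb R$ has Fourier coefficients $\hat a(I)$, and $0\le\rho\le1$, then
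$$\sum_I\rho^{|I|}\hat a(I)^2\le\big(\mathbb E|a|^{1+\rho}\big)^{2/(1+\rho)}.$$

*The two-constants theorem* [20, Sec. 4.3]. Let $0<a<1$ and $b=(1-a)/(1+a)$. If a polynomial $Q$ satisfies $|Q|\le\Lambda$ on the closed unit disc and $|Q|\le\varepsilon$ on $[a,1]$, then
$$|Q(0)|\le\varepsilon^\omega\Lambda^{1-\omega},\qquad\omega=\tfrac2\pi\arcsin b.\tag{10}$$
Here $\omega$ is the harmonic measure of the slit $[a,1]$ seen from 0. Its value follows from the conformal map $z\mapsto\sqrt{((1-z)/(1+z))^2-b^2}$. This map sends the slit disc to the right half-plane, the slit to $[-\mathrm ib,\mathrm ib]$, and 0 to $\sqrt{1-b^2}$.

**Theorem 1.** *There is a universal constant $c>0$ with the following property. If a network of the form (1), with $q$ gates and at most $m$ channels, $m\ge2$, is $K$-robust at budget $\Delta$, then*
$$\log m+q\log K\ \ge\ c\,\min\Big\{\frac k{K^2},\ \frac{\log(1/\Delta)}K\Big\}.$$

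*Proof:* If $n<8K$, then $k/K^2<5$, and the claim holds for $c\le(\log2)/5$. So assume $n\ge8K$, and take $M$ from Lemma 2.

For a matrix $S$ on $\Omega^2$, define the polynomial
$$p_S(z)=\mathbb E_{u,v}\Big[S(u,v)\prod_{a=1}^n(1+zu_av_a)\Big],$$
where $u$ and $v$ are independent and uniform. For $z\in[0,1]$, this is the mean of $S(u,v)$ when $v$ is obtained from $u$ by flipping each bit independently with probability $(1-z)/2$. In particular, $p_t(z)=n(1-z)/(2r)$. We estimate $Q=(p_t-p_M)/K$ in three places.

*At the origin.* By (2) and $|M|\le3K$, we have $Q(0)\ge4-3=1$.

*On the interval $[1-2\delta,1-\delta]$.* The expected number of flips is at most $n\delta\le r/2$. By the Chernoff bound, $t(u,v)>1$ with probability at most $e^{-r/6}\le e^{-n/(96K)}$. Also, $|t-M|\le19K$ everywhere. Lemma 2 then gives
$$|Q(z)|\le12\Delta+19e^{-n/(96K)}\le31e^{-\lambda},\qquad\lambda=\min\Big\{\log\frac1\Delta,\ \frac n{96K}\Big\}.$$

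*On the complex disc $|z|\le1-\delta$.* Suppose that $S(u,v)=a(u)b(v)$, where $a$ and $b$ are bounded by 1 and supported on the two sides of a rectangle $P$. By Cauchy–Schwarz and hypercontractivity with $\rho=1-\delta$,
$$|p_S(z)|=\Big|\sum_Iz^{|I|}\hat a(I)\hat b(I)\Big|\le|P|^\gamma.$$
Summing over the rectangles of Lemma 4 gives
$$|Q(z)|\le\Lambda:=16+3(m+1)8^q(28/\delta)^{3q}.$$

Now apply (10) to $z\mapsto Q((1-\delta)z)$ with $a=(1-2\delta)/(1-\delta)$. Then $b\ge\delta/2$, so $\omega\ge\delta/\pi$. We obtain $1\le31\Lambda e^{-\lambda\delta/\pi}$, that is,
$$\log(31\Lambda)\ge\frac\lambda{32\pi K}.$$
Since $m,K\ge2$, the left side is $O(\log m+q\log K)$. Since $n\ge k/2$, the theorem follows. ■

## V. MATCHING CONSTRUCTIONS

We now construct convolutional messages to use in Lemma 1. We first filter in $b$ dimensions with $2^{O(b)}$ channels, and then lift this filter to $k$ dimensions.

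### A. A Low-Dimensional Filter

Let $\mathbb T=\mathbb R/16\mathbb Z$. For $p\in\mathbb T^b$, let $[p]$ be its representative in $[-8,8)^b$, and put $|p|_{\mathbb T}=\|[p]\|$.

**Lemma 5.** *There is a random convolutional message $\psi=\psi^0+\psi^1:\mathbb T^b\times\mathbb T^b\to\mathbb R^b$, with $2^{O(b)}$ channels and Lipschitz constant $2^{O(b)}$, such that for all $p,p'$:*

1. *$\|\psi(p,p')\|\le6$, and $\psi(p,p')=[p'-p]$ if $|p'-p|_{\mathbb T}\le1$.*
2. *$\psi^0(p,p')=\chi(p,p')[p'-p]$ for a deterministic $\chi\in[0,1]$. This $\chi$ equals 1 if $|p'-p|_{\mathbb T}\le1$, and equals 0 if $|p'-p|_{\mathbb T}>6$.*
3. *$\mathbb E\|\psi^1(p,p')\|^2\le36\cdot2^{-b}$.*

*Proof:* Let $\mathcal C\subset\mathbb T^b$ be a maximal set with pairwise distances at least 1. By comparing volumes, a ball of radius $\varrho$ contains at most $(2\varrho+1)^b$ of its points. For $c\in\mathcal C$, define
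$$\theta_c(p)=\frac{(2-|p-c|_{\mathbb T})_+}{\sum_{c'\in\mathcal C}(2-|p-c'|_{\mathbb T})_+},\qquad\eta_c(p)=\min\{1,(4-|p-c|_{\mathbb T})_+\}.$$
The denominator is at least 1 by maximality.

Color the points of $\mathcal C$ one at a time with $J=2\cdot18^b$ colors. Choose each color uniformly among those not yet used within distance 8. At most $17^b$ colors are ever excluded, so two given points receive the same color with probability at most $18^{-b}$. Put
$$\psi(p,p')=\sum_{c,c'\text{ of the same color}}\theta_c(p)\,\eta_{c'}(p')\big([p'-c']-[p-c]\big).$$
Let $\psi^0$ consist of the terms with $c=c'$, and let $\psi^1$ consist of the rest.

For each color, the source sends the sum of $\eta_{c'}(p')\,(1,[p'-c'])$ over the points $c'$ of that color. This takes $(b+1)J$ channels. Only $2^{O(b)}$ terms are nonzero near any point, and each is $2^{O(b)}$-Lipschitz. This gives the Lipschitz bound.

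Within one color, at most one $\eta_{c'}(p')$ is nonzero. So the weights $\theta_c(p)\eta_{c'}(p')$ in the sum total at most 1. Each vector with a nonzero weight has norm at most 6, and hence $\|\psi\|\le6$.

When $c=c'$, that vector equals $[p'-p]$. This gives item 2 with $\chi=\sum_c\theta_c(p)\eta_c(p')$. If $|p'-p|_{\mathbb T}\le1$, then $\chi=1$ and no weight remains for $\psi^1$. This proves item 1.

Finally, the total weight $Y$ in $\psi^1$ satisfies $Y\le1$ and $\mathbb EY\le9^b18^{-b}$. Since $\|\psi^1\|\le6Y$, item 3 follows. ■

### B. Robustness at Every Budget

We need a Khintchine-type inequality on the circle.

**Lemma 6.** *Let $z$ be a uniform sign vector, let $v$ be a real vector, and let $X=|\langle z,v\rangle|_{\mathbb T}$. Then $(\mathbb EX^2)^{1/2}=O(\mathbb EX)$.*

*Proof:* Put $\vartheta=\pi v/8$ and $Y=1-\cos\langle z,\vartheta\rangle$. Then $Y$ is within constant factors of $X^2$. Let $c=\prod_a\cos\vartheta_a=1-\mathbb EY$.

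If $c\le3/4$, then $\mathbb EY^2\le2\mathbb EY\le8(\mathbb EY)^2$. Otherwise $0<\cos2\vartheta_a\le\cos^4\vartheta_a$ for every $a$, and
$$\mathbb EY^2=\tfrac32-2c+\tfrac12\prod_a\cos2\vartheta_a\le\tfrac12(1-c)^2(c^2+2c+3)\le3(\mathbb EY)^2.$$
In both cases $\mathbb EX^4=O((\mathbb EX^2)^2)$. Hölder's inequality $\mathbb EX^2\le(\mathbb EX)^{2/3}(\mathbb EX^4)^{1/3}$ finishes the proof. ■

**Theorem 2.** *For every integer $1\le b\le k$, there is a continuous convolutional message $F$ with $2^{O(b)}k^2\log k$ channels such that $F(x,y)=y-x$ whenever $\|y-x\|\le1$, and $\|F\|=O(\sqrt{k/b})$ everywhere. It gives a one-layer network that is $O(\sqrt{k/b})$-robust at every budget.*

*Proof:* Choose a power of two $\ell$ with $k/b\le\ell<2k/b$. Pad the features with zeros, and divide them into $b$ blocks of length $\ell$. The extra output coordinates are discarded at the end.

**Step 1: a random message.** Take a Hadamard matrix $H$ of order $\ell$, and independent uniform sign vectors $\epsilon^1,\dots,\epsilon^b\in\{\pm1\}^\ell$. For $1\le a\le\ell$, define a $b\times b\ell$ matrix $Z_a$. Its row $j$ is supported on block $j$, where it is the entrywise product of $\epsilon^j$ and row $a$ of $H$. For all vectors $v$ and $w_1,\dots,w_\ell$,
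$$\|Z_av\|\le\|v\|,\qquad\frac1\ell\sum_aZ_a^\top Z_a=I,\qquad\Big\|\frac1\ell\sum_aZ_a^\top w_a\Big\|_2^2=\frac1\ell\sum_a\|w_a\|_2^2.$$
With $\psi$ drawn independently from Lemma 5, let
$$\Phi(x,y)=\frac1\ell\sum_aZ_a^\top\psi(Z_ax,Z_ay).$$
The first two relations show that $\Phi(x,y)=y-x$ whenever $\|y-x\|\le1$. The third shows that $\|\Phi\|\le6\sqrt{b\ell}$ everywhere. Both statements hold for every outcome.

**Step 2: its mean has norm $O(\sqrt\ell)$.** Fix $x$ and $y$, and let $v^1,\dots,v^b$ be the blocks of $y-x$. Each $Z_a$ is distributed as a matrix $Z$ whose rows carry independent uniform sign vectors $z^1,\dots,z^b$. By Bessel's inequality, $\|\mathbb E[z^jW]\|\le\sqrt{\ell\,\mathbb EW^2}$ for every real random variable $W$. Evaluating $\psi$ at $(Zx,Zy)$, we get
$$\|\mathbb E\Phi(x,y)\|\le\sqrt\ell\,\sum_{j=1}^b\Big(\sqrt{\mathbb E(\psi_j^0)^2}+\sqrt{\mathbb E(\psi_j^1)^2}\Big).\tag{11}$$
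By Cauchy–Schwarz and item 3, the terms with $\psi^1$ sum to at most $6\sqrt{b2^{-b}}\le6$.

For the other terms, let $X_j=|\langle z^j,v^j\rangle|_{\mathbb T}$ and $\Sigma=\sum_j\mathbb EX_j$. The $X_j$ are independent and lie in $[0,8]$. By item 2,
$$|\psi_j^0|\le X_j\,\mathbf 1\Big\{\sum_{j'\ne j}X_{j'}\le6\Big\}.$$
Since $e^{-X}\le1-X/9$ on $[0,8]$, Markov's inequality bounds the probability of this event by $e^{6-(\Sigma-8)/9}$. Independence and Lemma 6 now give
$$\sum_j\sqrt{\mathbb E(\psi_j^0)^2}=O(\Sigma e^{-\Sigma/18})=O(1).$$
So the right side of (11) is $O(\sqrt\ell)$.

**Step 3: sampling.** Let $F$ be the average of $T$ independent copies of $\Phi$. It is still exact on close pairs. It is $k2^{O(b)}$-Lipschitz. It also has period 16 in every input coordinate, because the $Z_a$ are integer matrices. So, up to an additive 1, it suffices to bound $\|F\|$ on a fixed net of $\exp(O(k(b+\log k)))$ pairs $(x,y)$.

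For each such pair and each sign vector $\sigma\in\{\pm1\}^{b\ell}$, Hoeffding's inequality gives
$$\Pr\big[\langle\sigma,F-\mathbb E\Phi\rangle>\sqrt\ell\,\big]\le e^{-T/(72b)}.$$
A union bound succeeds with $T=O(bk(b+\log k))$. So some outcome has $\|F\|=O(\sqrt\ell)$ everywhere. It uses $T\ell\,2^{O(b)}=2^{O(b)}k^2\log k$ channels. Lemma 1 gives the robustness claim. ■

### C. Robustness at One Budget

**Theorem 3.** *For every $\Delta\in(0,1)$, some one-layer convolutional network with $(k/\Delta)^{O(1)}$ channels is 16-robust at budget $\Delta$.*

*Proof:* Apply $\psi^0$ with $b=1$ to each coordinate. In this case $\mathcal C$ has at most 16 points, so we obtain a convolutional message $\Psi$ with $32k$ channels. With $v=y-x$, it satisfies $\|\Psi(x,y)\|\le|v|_{\mathbb T}\le8k$, and it equals $v$ when $\|v\|\le1$. We will multiply $\Psi$ by a cutoff of low rank.

Let
$$\kappa(x,y)=\prod_a\big(1-|v_a|_{\mathbb T}/8\big).$$
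This is the inner product of two unit vectors in $L_2(\mathbb T^k)$, namely the normalized indicators of $x+[0,8]^k$ and $y+[0,8]^k$. Also, $1-|v|_{\mathbb T}/8\le\kappa\le e^{-|v|_{\mathbb T}/8}$.

Put $D=\lceil4\log(2/\Delta)\rceil$ and $G(\kappa)=\Pr[\mathrm{Bin}(D,\kappa)\ge D/2]$. Markov's inequality gives $G(\kappa)\le2\kappa$. Hoeffding's inequality gives $G(\kappa)\ge1-\Delta/2$ for $\kappa\ge7/8$.

The absolute values of the coefficients of the polynomial $G$ sum to at most $3^D$. Taking direct sums of tensor powers, we can therefore write
$$G(\kappa(x,y))=\langle U(x),U'(y)\rangle$$
with vectors of squared length at most $3^D$. This function is $D$-Lipschitz in each argument.

Let $\varepsilon=\Delta/(16k)$. Cover $\mathbb T^k$ by $N=(kD/\varepsilon)^{O(k)}$ open balls of radius $\varepsilon/(2D)$. By the Johnson–Lindenstrauss lemma [22], the vectors $U$ and $U'$ at the centers can be mapped into dimension
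$$O(9^D\varepsilon^{-2}\log N)=(k/\Delta)^{O(1)}$$
while changing their inner products by at most $\varepsilon$. Interpolate the images by a continuous partition of unity subordinate to the cover. This gives a continuous function $\tilde G(x,y)$ of rank $(k/\Delta)^{O(1)}$ with $|\tilde G-G(\kappa)|\le2\varepsilon$ everywhere.

The message $F=\tilde G\,\Psi$ is convolutional with $(k/\Delta)^{O(1)}$ channels, and
$$\|F\|\le2|v|_{\mathbb T}\,e^{-|v|_{\mathbb T}/8}+16k\varepsilon\le16/e+1<7.$$
When $\|v\|\le1$, we have $\|F-v\|\le\Delta/2+2\varepsilon\le\Delta$. Lemma 1 gives $K=16$. ■

### D. Complexity Analysis

**Corollary 1.** *There are universal constants $C$ and $K_0$ such that the following hold for networks of the form (1).*

*(a) Let $Ck^3\le m\le2^k$. The infimum of the $K$ for which some convolutional network with at most $m$ channels is $K$-robust at every budget is $\Theta(\sqrt{k/\log m})$.*

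*(b) Fix $K\ge K_0$, and let $\Delta\le1/k$. The fewest channels of a convolutional network that is $K$-robust at budget $\Delta$ is $\min\{2^k,1/\Delta\}^{\Theta(1)}$, for large $k$.*

*(c) Fix $K\ge3$. A network with $2^{o(k)}$ channels that is $K$-robust at every budget has $\Omega(k)$ gates. In particular, such a GAT has $\Omega(k)$ heads in total. Low-pass message passing meets these requirements with $k+2$ gates.*

*The implied constants in (b) and (c) depend on $K$.*

*Proof:* All lower bounds follow from Theorem 1, taking $\Delta=e^{-k}$ in (a) and (c).

For the upper bound in (a), apply Theorem 2 with $b=\lfloor c'\log m\rfloor$. We have $k^2\log k=O(m^{0.9})$. So for small $c'$ and large $C$, we get $1\le b\le k$ and at most $m$ channels.

For the upper bound in (b), take the better of Theorem 3 and Theorem 2 with $b=k$. The last claim in (c) follows from Section III-B and Lemma 1. ■

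## VI. CONCLUSION

We have determined what it costs to remove the edge weights from low-pass message passing, within the class of continuous mean-aggregation networks. A convolutional network with polynomially many channels that works at every budget loses a factor $\Omega(\sqrt{k/\log k})$ in certified margin, whatever its depth. A single layer attains this factor. To keep the factor constant, a network needs exponentially many channels or linearly many comparisons per edge.

These results are asymptotic and worst-case. The hard graphs have large degrees, and the exponential bound requires exponentially small budgets, which Theorem 3 shows to be unavoidable. It remains open to determine the best factor at intermediate budgets and for $0<q\ll k$, and to extend the lower bound to sum aggregation and dot-product attention.

## REFERENCES

[1] Y. Wang, S. Liu, M. Yoon, H. Lamba, W. Wang, C. Faloutsos, and B. Hooi, "Provably robust node classification via low-pass message passing," in *ICDM*, 2020.

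[2] T. N. Kipf and M. Welling, "Semi-supervised classification with graph convolutional networks," in *ICLR*, 2017.

[3] D. Zügner, A. Akbarnejad, and S. Günnemann, "Adversarial attacks on neural networks for graph data," in *KDD*, 2018.

[4] P. Veličković, G. Cucurull, A. Casanova, A. Romero, P. Liò, and Y. Bengio, "Graph attention networks," in *ICLR*, 2018.

[5] S. Brody, U. Alon, and E. Yahav, "How attentive are graph attention networks?" in *ICLR*, 2022.

[6] S. P. Karimireddy, L. He, and M. Jaggi, "Learning from history for Byzantine robust optimization," in *ICML*, 2021.

[7] L. He, S. P. Karimireddy, and M. Jaggi, "Byzantine-robust decentralized learning via ClippedGossip," arXiv:2202.01545, 2022.

[8] S. Geisler, D. Zügner, and S. Günnemann, "Reliable graph neural networks via robust aggregation," in *NeurIPS*, 2020.

[9] M. Grohe and E. Rosenbluth, "Are targeted messages more effective?" in *LICS*, 2024.

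[10] A. Zweig and J. Bruna, "Exponential separations in symmetric neural networks," in *NeurIPS*, 2022.

[11] D. Rohatgi et al., "Towards characterizing the value of edge embeddings in graph neural networks," arXiv:2410.09867, 2024.

[12] S. Laha, S. Liu, and M. Austern, "Graph attention network for node regression on random geometric graphs with Erdős–Rényi contamination," arXiv:2601.23239, 2026.

[13] E. Klenin and A. Kozachinskiy, "One-sided error communication complexity of Gap Hamming Distance," in *MFCS*, 2018. See also arXiv:1511.08854.

[14] A. A. Razborov, "Quantum communication complexity of symmetric predicates," *Izvestiya: Mathematics*, vol. 67, 2003.

[15] A. Chattopadhyay, S. Lovett, and M. Vinyals, "Equality alone does not simulate randomness," in *CCC*, 2019.

[16] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*. Plenum, 1977.

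[17] T. Lee and A. Shraibman, "An approximation algorithm for approximation rank," in *CCC*, 2009.

[18] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bulletin de la Société Mathématique de France*, vol. 111, 1983.

[19] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[20] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[21] S. Kakutani, "A generalization of Brouwer's fixed point theorem," *Duke Mathematical Journal*, vol. 8, 1941.

[22] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemporary Mathematics*, vol. 26, 1984.
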